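\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\begin{document}

\title{Optimal time regularity for strict solutions of a 1D quantum system
with a time dependent delta potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger equation on an interval, with Dirichlet conditions and one
delta interaction of real continuous strength $\alpha(t)$, is studied. We give
a necessary and sufficient condition, linear in $\alpha$, for every state in
the initial operator domain to generate a strict solution. On the line the
condition is $\alpha\in H^{3/4}$. At the centre of the box $(-\pi,\pi)$, the
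known sufficient class $H^1$ cannot be replaced by $H^\nu$ for any $\nu<1$. It
can be replaced by $W^{1,p}$, $1<p<2$, if and only if the squares form a
$\Lambda(p/(p-1))$ set. For a fixed $\alpha\in H^\nu$ with $3/4\le\nu<1$, the
lengths of the centred boxes in which strict solvability fails form a Lebesgue
null set of Hausdorff dimension at most $5/2-2\nu$. This bound is attained.
\end{abstract}

\section{Introduction}

When the strength $\alpha$ of a point interaction varies in time, the domain of
$H_{\alpha(t)}=-\frac{d^2}{dx^2}+\alpha(t)\delta$ varies with it. A strict
solution of the Schr\"odinger equation has to stay in this moving domain while
being continuously differentiable in $L^2$. This paper determines the
continuous profiles $\alpha$ for which every initial state in the domain has
such an evolution.

The abstract theory of Hamiltonians with a fixed form domain, due to
Kisy\'nski \cite{Kis} (see also \cite{BLP}), covers $\alpha\in C^2$. Better
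results come from reducing the dynamics to a Volterra equation for one scalar
function, the charge, as in \cite{AT,CMP,CCF}. In this way Hmidi, Mantile and
Nier \cite{HMN} obtained strong solutions on the line for $\alpha\in H^{3/4}$.
For an interaction at the centre of a box, Mantile \cite{M} obtained strict
solutions, depending in a $C^1$ way on the profile, under the stronger
assumption $\alpha\in H^1$. As far as we know, these are the best available
conditions, and no converse has been proved in either geometry.

The same gap of a quarter of a derivative occurs for prescribed Dirichlet
data. Bona, Sun and Zhang \cite{BSZ} showed by a counterexample that a bounded
interval does require more regular data than a half-line. Their work is the
closest precedent for our counterexample to $H^\nu$, $\nu<1$. It concerns a
linear problem with a given source. Here the source is the charge
$\alpha(t)\psi_t(0)$, which is unknown and depends nonlinearly on $\alpha$.

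We show that strict solvability is nevertheless decided by a linear quantity.
It holds exactly when $\int_0^te^{-is\Delta}\delta\,d\alpha(s)$ is a continuous
function of $t$ with values in $L^2$. The profiles with this property form a
Banach space, on which the solution is analytic once the initial state and
$\alpha(0)$ are fixed. Moreover, one strict solution which never vanishes at
the interaction point forces the existence of all the others. The main point of
the proof is that the linear condition gives half a derivative on one half of
the frequency axis. The reality of $\alpha$ transfers this to the other half,
and the trace $\psi_t(0)$ then belongs to $H^1$ even when $\alpha$ does not.

In Section \ref{S4} the criterion is used to measure how far the assumptions of
\cite{HMN} and \cite{M} can be weakened. On the line, $H^{3/4}$ is necessary.
In the box, $H^1$ is optimal in the scale $H^\nu$, although some profiles with
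only half a derivative are allowed. Weakening $H^1$ to $W^{1,p}$ is equivalent
to Rudin's $\Lambda(p')$ problem for the squares \cite{Ru}, where
$p'=p/(p-1)$. It is therefore impossible for $p\le4/3$. For $4/3<p<2$ Rudin's
problem is open (see \cite{De} for recent progress at the endpoint), and we
prove only the equivalence. Related estimates for square frequencies are used
in \cite{BDR} to solve Schr\"odinger equations with singular bilinear terms.
Finally, a given $H^{3/4}$ profile is allowed in almost every box, and we find
the optimal bound on the dimension of the exceptional lengths. The control
problem of \cite{M} is not considered, and no result of \cite{HMN,M} is used in
the proofs.

\section{The Model}

Let $I\subseteq\R$ be an open interval containing $0$, bounded or not, and let
$A=-\Delta_I^D$ be the Dirichlet Laplacian. We write $X^s$ for the scale of
spaces with norms $\|(1+A)^{s/2}\cdot\|_{L^2(I)}$. Thus $X^1=H_0^1(I)$,
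$\delta\in X^{-1}$, and $e^{-itA}$ is a unitary group on each $X^s$. For
$a\in\R$, the point interaction of strength $a$ is the selfadjoint operator
\[
H_a\psi=A\psi+a\psi(0)\delta,\qquad
D(H_a)=\{\psi\in H_0^1(I):\ A\psi+a\psi(0)\delta\in L^2(I)\}.
\]

Fix $T>0$. A \emph{profile} is a function $\alpha\in C([0,T];\R)$. A
\emph{strict solution} on a compact interval $J\subseteq[0,T]$ is an element of
\[
\mathcal S(J)=C(J;H_0^1(I))\cap C^1(J;L^2(I))
\]
such that
\begin{equation}\label{eq}
\psi_t\in D(H_{\alpha(t)}),\qquad i\dot\psi_t=H_{\alpha(t)}\psi_t
\qquad\text{for all }t\in J.
\end{equation}
Its $L^2$ norm is constant, so it is determined by its value at one time. We
call $\alpha$ \emph{admissible} for $I$ if every $\psi_0\in D(H_{\alpha(0)})$
is the initial value of a strict solution on $[0,T]$.

For $J=[t_0,t_1]$ and $q\in C(J;\mathbb C)$, integrals against $dq$ are defined
by integration by parts. In particular
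\begin{equation}\label{Phi}
\Phi_q(t)=\int_{t_0}^te^{isA}\delta\,dq(s)
=\Big[q(s)e^{isA}\delta\Big]_{t_0}^t-iA\int_{t_0}^tq(s)e^{isA}\delta\,ds
\end{equation}
belongs to $C(J;X^{-3})$. We set
\[
\A(J)=\{q\in C(J;\mathbb C):\ \Phi_q\in C(J;L^2(I))\},\qquad
[q]_J=\sup_{t\in J}\|\Phi_q(t)\|_{L^2(I)}.
\]
This is a Banach space with norm $\|q\|_\infty+[q]_J$. The definition is local
in time and invariant under time translations. By the uniform continuity of
$\Phi_q$, we have $[q]_{J'}\to0$ uniformly as the length of $J'\subseteq J$
tends to zero.

In the box $I_\ell=(-\ell,\ell)$, the even eigenfunctions of $A$ and their
eigenvalues are
\[
e_k(x)=\ell^{-1/2}\cos\frac{k\pi x}{2\ell},\qquad
\lambda_k=\Big(\frac{k\pi}{2\ell}\Big)^2,\qquad k\in D=\{1,3,5,\dots\}.
\]
The odd eigenfunctions vanish at $0$. Hence, for $I=I_\ell$,
\begin{equation}\label{box}
q\in\A(J)\iff t\mapsto\Big(\int_{t_0}^te^{i\lambda_ks}\,dq(s)\Big)_{k\in D}
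\ \text{ is continuous from $J$ to }\ell_2(D).
\end{equation}

Our first result is the general criterion.

\begin{theorem}\label{T1}
Let $I$ be any open interval containing $0$, and let $\alpha\in C([0,T];\R)$.

\smallskip\noindent $1)$ The profile $\alpha$ is admissible if and only if
$\alpha\in\A([0,T])$.

\smallskip\noindent $2)$ If some strict solution on $J\subseteq[0,T]$ satisfies
$\psi_t(0)\ne0$ for all $t\in J$, then $\alpha\in\A(J)$.

\smallskip\noindent $3)$ Fix $a\in\R$ and $\psi_0\in D(H_a)$. The map
$\alpha\mapsto\psi\in\mathcal S([0,T])$ is real analytic on the affine space of
real $\alpha\in\A([0,T])$ with $\alpha(0)=a$.
\end{theorem}

Recall that $E\subset\mathbb Z$ is a $\Lambda(r)$ set, $r>2$, if
$\|F\|_{L^r(0,2\pi)}\le C\|F\|_{L^2(0,2\pi)}$ for all trigonometric polynomials
$F$ with frequencies in $E$.

\begin{theorem}\label{T2}
$1)$ For $I=\R$, a profile is admissible if and only if it belongs to
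$H^{3/4}(0,T)$.

\smallskip\noindent In the remaining statements $I=(-\pi,\pi)$.

\smallskip\noindent $2)$ Let $\theta:(0,\infty)\to[1,\infty)$ be nonincreasing,
with $\theta(0^+)=\infty$. There is a profile
$\alpha\in\bigcap_{\nu<1}H^\nu(0,T)$, with
$|\alpha(t)-\alpha(s)|\le|t-s|\,\theta(|t-s|)$, for which every strict solution
on every subinterval is odd in $x$. In particular $\alpha$ is not admissible.

\smallskip\noindent $3)$ Let $1<p<2$. All profiles in $W^{1,p}(0,T)$ are
admissible if and only if $\{n^2:n\ge1\}$ is a $\Lambda(p')$ set. In particular
some profile in $W^{1,4/3}(0,T)$ is not admissible.

\smallskip\noindent $4)$ The profile $\sum_{j\ge1}j^{-2}2^{-j}\cos(4^jt)$ is
admissible, and belongs to $H^\nu(0,T)$ for no $\nu>1/2$.
\end{theorem}

The sufficiency in point $1)$ is due to \cite{HMN}. By points $2)$ and $4)$,
confinement can both destroy and create strict solvability. The next theorem
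shows how rarely it destroys it. Put
\[
E(\alpha)=\{\ell>0:\ \alpha\text{ is not admissible for }I_\ell\}.
\]

\begin{theorem}\label{T3}
Let $3/4\le\nu<1$ and $\gamma=5/2-2\nu$.

\smallskip\noindent $1)$ For every profile $\alpha\in H^\nu(0,T)$, the
$\gamma$-dimensional Hausdorff measure of $E(\alpha)$ is zero. In particular
$E(\alpha)$ is Lebesgue null.

\smallskip\noindent $2)$ For some profile $\alpha\in H^\nu(0,T)$, the Hausdorff
dimension of $E(\alpha)$ equals $\gamma$.

\smallskip\noindent $3)$ There is a profile in $\bigcap_{s<3/4}H^s(0,T)$ which
is admissible for no interval $I$.
\end{theorem}

For $\alpha\in H^1$ the set $E(\alpha)$ is empty, whereas $\gamma\to1/2$ as
$\nu\to1$. Theorem \ref{T1} follows from Propositions \ref{suff}, \ref{nec} and
\ref{nonzero} of Section \ref{S3}. Theorems \ref{T2} and \ref{T3} are proved in
Section \ref{S4}.

\emph{Notation:} $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and scalar
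product of $L^2(I)$, the latter antilinear in the first factor. Time intervals
have positive length, and we omit them from $\A$, $\mathcal S$ and $[q]$ when
they are clear. The Fourier transform in time is
$\hat f(\tau)=\int e^{i\tau t}f(t)\,dt$. The sign $\lesssim$ means an
inequality up to a constant. In Sections \ref{S31} and \ref{S32} this constant
depends only on $I$. We fix $r\in(0,1]$ with $[-2r,2r]\subset I$.

\section{The existence of strict solutions}\label{S3}

We first study the equation with a prescribed charge, and estimate the trace of
its solution at the origin. These estimates give both implications of the
criterion.

\subsection{The charge equation}\label{S31}

Let $G_z=(A-z)^{-1}\delta$ and $m(z)=G_z(0)$.

\begin{lemma}\label{green}
For $z=\tau+i\sigma$ with $\tau\in\R$ and $\sigma\ge1$,
\begin{align}
|m(z)|&\lesssim\|G_z\|+|z|^{-1/2},\label{G1}\\
|m(z)|&\lesssim\sigma^{-1/2},\label{G2}\\
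|z|^{-1/2}&\lesssim\|G_z\|\qquad\text{if }\sigma=1,\ \tau\ge0.\label{G3}
\end{align}
\end{lemma}

\begin{proof}
Let $\kappa^2=z$ with $\operatorname{Im}\kappa>0$. On $(0,2r)$ the function
$g(x)=\frac12(G_z(x)+G_z(-x))$ solves $-g''=zg$, with $g(0)=m(z)$ and
$g'(0^+)=-1/2$. Therefore
\[
g(x)=Pe^{i\kappa x}+Qe^{-i\kappa x},\qquad P+Q=m(z),\qquad P-Q=\frac i{2\kappa}.
\]
Put $b=r/|\kappa|\le r$. Then $|\sin\kappa b|\ge r/2$ and
$|e^{\pm i\kappa b}|\le e$. For $0<x<r$,
\begin{align*}
g(x+b)-e^{i\kappa b}g(x)&=-2iQe^{-i\kappa x}\sin\kappa b,\\
g(x+b)-e^{-i\kappa b}g(x)&=2iPe^{i\kappa x}\sin\kappa b.
\end{align*}
Take $L^2(0,r)$ norms. As $|e^{-i\kappa x}|\ge1$, the first identity gives
$|Q|\lesssim\|G_z\|$. Since $m=2Q+i/(2\kappa)$, this proves (\ref{G1}).
Inserting $\sigma\|G_z\|^2=\operatorname{Im}m(z)\le|m(z)|$ in (\ref{G1}) gives
(\ref{G2}). If $\sigma=1$ and $\tau\ge0$, then $\operatorname{Im}\kappa\le1$,
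so the second identity gives $|P|\lesssim\|G_z\|$. The formula for $P-Q$ now
yields (\ref{G3}).
\end{proof}

The first part of the next lemma is a standard smoothing estimate of Kato type.

\begin{lemma}\label{kato}
Let $T\le1$. For $f\in L^2(0,T)$ and $\varphi\in H_0^1(I)$,
\begin{equation}\label{K}
\Big\|\int_0^Tf(s)e^{isA}\delta\,ds\Big\|\lesssim\|f\|_{L^2(0,T)},\qquad
\|(e^{-itA}\varphi)(0)\|_{L^2(0,T)}\lesssim\|\varphi\|.
\end{equation}
Moreover $H^1(0,T)\subset\A$, and multiplication is bounded from
$H^1(0,T)\times\A$ to $\A$. More precisely, for $y\in H^1(0,T)$ and $q\in\A$,
\begin{equation}\label{prod}
yq=q_1+q_2,\qquad q_1(t)=\int_0^tqy'\,ds,\qquad
\Phi_{q_2}(t)=y(t)\Phi_q(t)-\int_0^ty'\,\Phi_q\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral measure of $\delta$, so that
$\|F(A)\delta\|^2=\int|F|^2d\mu$. By (\ref{G2}),
$\mu([n,n+1])\le2\|G_{n+i}\|^2\le2|m(n+i)|\lesssim1$. Extending $f$ by zero, we
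get
\[
\int|\hat f|^2d\mu\lesssim\sum_n\sup_{[n,n+1]}|\hat f|^2
\lesssim\|\hat f\|_{H^1(\R)}^2\lesssim\|f\|_{L^2}^2 .
\]
This is the first inequality in (\ref{K}), and the second is its dual. Applied
on subintervals, the first one gives $H^1\subset\A$. If $q\in C^1$, then
$q_2=yq-q_1$ has derivative $yq'$, and (\ref{prod}) is an integration by parts.
It extends to continuous $q$, as an identity in $X^{-3}$, by uniform
approximation. The statement on products follows.
\end{proof}

For $h\in L^2(I)$ and $q\in\A([0,T])$ define
\[
Z_h(t)=-i\int_0^te^{-isA}h\,ds,\qquad W_q(t)=-i\int_0^te^{-isA}\Phi_q(s)\,ds.
\]

\begin{lemma}\label{forced}
Let $q\in C([0,T];\mathbb C)$ and $\psi_0\in H_0^1(I)$, and assume that
$h=A\psi_0+q(0)\delta\in L^2(I)$. Let $\psi$ be the solution in
$C([0,T];X^{-1})\cap C^1([0,T];X^{-3})$ of $i\dot\psi=A\psi+q\delta$ with
initial value $\psi_0$. Then
\begin{equation}\label{dot}
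i\dot\psi_t=e^{-itA}\big(h+\Phi_q(t)\big).
\end{equation}
Thus $\psi\in\mathcal S$ if and only if $q\in\A$, and in that case
$\psi=\psi_0+Z_h+W_q$. The maps $h\mapsto Z_h$ and $q\mapsto W_q$ are bounded
from $L^2(I)$ and from $\A$ into $\mathcal S$.
\end{lemma}

\begin{proof}
Duhamel's formula reads
\begin{equation}\label{duh}
\psi_t=e^{-itA}\psi_0-i\int_0^tq(s)e^{-i(t-s)A}\delta\,ds.
\end{equation}
Substituting it in $A\psi_t+q(t)\delta$ and using (\ref{Phi}) gives
(\ref{dot}). Hence $\psi\in C^1([0,T];L^2)$ exactly when $q\in\A$. In that case
$(1+A)\psi=\psi+i\dot\psi-q\delta$ is continuous in $X^{-1}$, so $\psi$ is
continuous in $H_0^1$. Applying this to the data $0$ and $q-q(0)$, we find
\begin{equation}\label{W}
i\dot W_q=AW_q+(q-q(0))\delta,
\end{equation}
together with the bound for $W_q$. The bound for $Z_h$ follows in the same way
from $i\dot Z_h=AZ_h+h$.
\end{proof}

Denote the traces at the origin by
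\[
f_h(t)=Z_h(t)|_{x=0},\qquad Lq(t)=W_q(t)|_{x=0}.
\]
Both vanish at $t=0$. For $T\le1$, (\ref{K}) and density give
$f_h\in H^1(0,T)$ and $\|f_h'\|_{L^2}\lesssim\|h\|$. If $\psi$ is a strict
solution, we write $y(t)=\psi_t(0)$ and call $q=\alpha y$ its charge (the sign
is opposite to that of \cite{M}). By Lemma \ref{forced}, $q\in\A$ and
\begin{equation}\label{charge}
y=\psi_0(0)+f_h+L(\alpha y),\qquad h=H_{\alpha(0)}\psi_0.
\end{equation}

From now on, continuous scalar functions on $[0,T]$ are extended to $\R$ by
their values at the endpoints. We put
\[
\widehat{dq}(z)=\int_0^Te^{izs}\,dq(s),\qquad
\langle q\rangle^2=\int_\R\frac{|\widehat{dq}(\tau+i)|^2}{|\tau+i|}\,d\tau .
\]
Up to normalization, $\langle q\rangle$ is the norm of $e^{-t}q'$ in
$H^{-1/2}(\R)$.

\begin{lemma}\label{L}
Let $T\le1$ and $q\in\A([0,T])$.

\smallskip\noindent $i)$ We have
$\int_0^\infty|\widehat{dq}(\tau+i)|^2|\tau+i|^{-1}d\tau\lesssim[q]^2$. If $q$
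is real, then $\langle q\rangle\lesssim[q]$.

\smallskip\noindent $ii)$ If $\langle q\rangle<\infty$, then $Lq\in H^1(0,T)$
and $\|(Lq)'\|_{L^2(0,T)}\lesssim[q]+\langle q\rangle$.

\smallskip\noindent $iii)$ If $q\in H^1(0,T)$, then
$\|(Lq)'\|_{L^2(0,T)}\lesssim\sqrt T\,\|q'\|_{L^2(0,T)}$.
\end{lemma}

\begin{proof}
With our extension, $\Phi_q$ is constant for $t\ge T$. Thus $W_q$ is defined on
$[0,\infty)$, satisfies $\|\dot W_q\|\le[q]$, and by (\ref{W}) grows at most
linearly in $H_0^1$. The Laplace transform of (\ref{W}) gives, for
$\operatorname{Im}z>0$,
\begin{equation}\label{lap}
\int_0^\infty e^{izt}\dot W_q\,dt=-iz\int_0^\infty e^{izt}W_q\,dt
=-\widehat{dq}(z)\,G_z .
\end{equation}
By Plancherel's theorem,
\begin{equation}\label{planch}
\int_\R|\widehat{dq}(\tau+i)|^2\,\|G_{\tau+i}\|^2\,d\tau\le\pi[q]^2 .
\end{equation}
Together with (\ref{G3}), this gives the first part of $i)$. For real $q$ the
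function $|\widehat{dq}(\tau+i)|$ is even in $\tau$, which gives the second.

Now evaluate the last equality of (\ref{lap}) at $x=0$. Let $v$ be the trace of
$W_q$ for $t\ge0$, and $v=0$ for $t<0$, so that $v=Lq$ on $[0,T]$. The
distribution $e^{-\sigma t}v'$ has Fourier transform
$-m(\tau+i\sigma)\widehat{dq}(\tau+i\sigma)$. Taking $\sigma=1$ and using
(\ref{G1}) and (\ref{planch}) proves $ii)$. Taking $\sigma=1/T$ and using
(\ref{G2}) proves $iii)$.
\end{proof}

\subsection{Solution of the evolution problem}\label{S32}

\begin{proposition}\label{suff}
Every real $\alpha\in\A([0,T])$ is admissible, and its strict solutions have
trace $y\in H^1(0,T)$. Point $3)$ of Theorem \ref{T1} holds.
\end{proposition}

\begin{proof}
First let $T\le1$, and equip $H^1(0,T)$ with the norm
$|y|_1=|y(0)|+\|y'\|_{L^2}$, which dominates $\|y\|_\infty$. Decompose
$\alpha y=q_1+q_2$ as in (\ref{prod}). Then
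\[
\|q_1'\|_{L^2}\le\|\alpha\|_\infty|y|_1,\qquad [q_2]\le2[\alpha]\,|y|_1 .
\]
Multiplication by the extension of $y$ has norm $\lesssim|y|_1$ on $L^2(\R)$
and on $H^1(\R)$. By duality and interpolation the same is true on
$H^{-1/2}(\R)$. Since $q_2'=y\alpha'$ on $\R$ and $\alpha$ is real, Lemma
\ref{L} $i)$ gives
\[
\langle q_2\rangle\lesssim|y|_1\langle\alpha\rangle\lesssim[\alpha]\,|y|_1 .
\]
Apply Lemma \ref{L} $iii)$ to $q_1$ and Lemma \ref{L} $ii)$ to $q_2$. We obtain
\begin{equation}\label{contr}
|L(\alpha y)|_1\le C_0\big(\sqrt T\|\alpha\|_\infty+[\alpha]\big)|y|_1,
\end{equation}
with $C_0$ depending only on $I$.

Suppose that the coefficient of $|y|_1$ in (\ref{contr}) is less than $1$. For
any $(\psi_0,h)\in H_0^1\times L^2$, set
\begin{equation}\label{sol}
y=\sum_{n\ge0}(L\alpha)^n\big(\psi_0(0)+f_h\big)\in H^1(0,T),\qquad
\psi=\psi_0+Z_h+W_{\alpha y},
\end{equation}
where $L\alpha$ is the operator $y\mapsto L(\alpha y)$. Note that
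$q=\alpha y\in\A$ by Lemma \ref{kato}. By construction $\psi_t(0)=y(t)$, and in
particular $q(0)=\alpha(0)\psi_0(0)$. If $\psi_0\in D(H_{\alpha(0)})$ and
$h=H_{\alpha(0)}\psi_0$, Lemma \ref{forced} shows that $\psi\in\mathcal S$ and
$i\dot\psi=A\psi+\alpha y\delta$. This is (\ref{eq}).

In general, divide $[0,T]$ into finitely many intervals on which the smallness
condition holds, and solve on each in turn. The one-sided derivatives agree at
the junctions, by (\ref{eq}).

The same partition serves for all profiles near $\alpha$ in $\A$. On each
piece, (\ref{sol}) is a real analytic function of $(\alpha,\psi_0,h)$ with
values in $\mathcal S$, by (\ref{contr}) and Lemmas \ref{kato} and
\ref{forced}. The data $(\psi,i\dot\psi)$ passed to the next piece are bounded
linear functions of $\psi\in\mathcal S$. Analyticity follows by composition.
\end{proof}

\subsection{Necessity of the condition}

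We shall use the interpolation inequalities
\begin{equation}\label{interp}
|u(0)|\lesssim\|u\|_{L^2(0,r)}^{3/4}\|u\|_{H^2(0,r)}^{1/4},\qquad
|u'(0)|\lesssim\|u\|_{L^2(0,r)}^{1/4}\|u\|_{H^2(0,r)}^{3/4}.
\end{equation}

\begin{proposition}\label{nec}
If a strict solution on $J$ has a trace $y$ without zeros, then
$\alpha\in\A(J)$.
\end{proposition}

\begin{proof}
By locality and translation we may take $J=[0,T]$ with $T\le1$. We know that
$q=\alpha y\in\A$. It suffices to prove $\langle q\rangle<\infty$. Indeed,
(\ref{charge}) and Lemma \ref{L} $ii)$ then give $y\in H^1$, so that
$1/y\in H^1$ and $\alpha=q/y\in\A$ by Lemma \ref{kato}.

On $(0,r)$ we have $\psi_t''=-i\dot\psi_t$. Hence $t\mapsto\psi_t$ is bounded
in $H^2(0,r)$ and Lipschitz in $L^2$. By (\ref{interp}), $y$ is H\"older
continuous of exponent $3/4$. So is the unimodular function $w=\bar y/y$ on
$\R$. The reality of $\alpha$ gives
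\[
\bar q=wq .
\]
Choose a smooth real $\chi$, equal to $0$ on $(-\infty,-2]$ and to $1$ on
$[-1,\infty)$. Put $g=\chi e^{-t}q\in L^2(\R)$. Then $\bar g=wg$, and
\begin{equation}\label{gq}
-i(\tau+i)\hat g(\tau)=\widehat{dq}(\tau+i)
+q(0)\int e^{i\tau t}e^{-t}\chi'(t)\,dt,
\end{equation}
where the last term decays rapidly. Lemma \ref{L} $i)$ therefore gives
$\int_0^\infty\tau|\hat g|^2d\tau<\infty$.

Let $\rho$ be a Schwartz function of integral $1$ whose Fourier transform is
supported in $[-1/2,1/2]$. For $R\ge1$ put $w_R=w*R\rho(R\,\cdot)$. Then
$\|w_R\|_\infty\lesssim1$ and $\|w-w_R\|_\infty\lesssim R^{-3/4}$, and the
spectrum of $w_R$ lies in $[-R/2,R/2]$. Only the frequencies of $g$ in
$(R/2,3R)$ contribute to those of $w_Rg$ in $(R,2R)$. Consequently
\[
\|\hat g\|_{L^2(-2R,-R)}=\|\widehat{wg}\|_{L^2(R,2R)}
\lesssim\|\hat g\|_{L^2(R/2,3R)}+R^{-3/4}\|g\|_{L^2}.
\]
Square, multiply by $R$, and sum over $R=1,2,4,\dots$. This gives
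$\int_\R|\tau||\hat g|^2d\tau<\infty$. By (\ref{gq}),
$\langle q\rangle<\infty$.
\end{proof}

This is point $2)$ of Theorem \ref{T1}. For point $1)$ we still have to exclude
that all strict solutions vanish at the origin at some common time.

\begin{proposition}\label{nonzero}
Let $\alpha$ be admissible. For each $t_0\in[0,T]$, some strict solution on
$[0,T]$ satisfies $\psi_{t_0}(0)\neq0$. Consequently $\alpha\in\A([0,T])$.
\end{proposition}

\begin{proof}
The second assertion follows from the first, from Proposition \ref{nec} and
from compactness. The first is clear for $t_0=0$, so let $t_0>0$. We compare
$\alpha$ with other profiles $\beta$ such that
$|\beta|\le K:=\|\alpha\|_\infty+1$. The constants $C$ below may depend on $I$,
$T$, $t_0$ and $\alpha$. They do not depend on $\beta$, nor on the parameters
$\eta$ and $N$ introduced later.

\smallskip\noindent $1)$ Let $\varphi$ be a strict solution for $\beta$ on
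$[0,t_0]$, with trace $y$, and put $Q(t)=\int_0^t\beta y\,ds$. By (\ref{duh}),
$\dot W_Q=\varphi_t-e^{-itA}\varphi_0$. Hence
$y=(e^{-itA}\varphi_0)(0)+(LQ)'$. For $\varepsilon\le\min(1,t_0)$, (\ref{K})
and Lemma \ref{L} $iii)$ give
\[
\|y\|_{L^2(0,\varepsilon)}\le C\|\varphi_0\|
+C\sqrt\varepsilon\,K\|y\|_{L^2(0,\varepsilon)}.
\]
Absorbing the last term for small $\varepsilon$ and iterating, we get
\begin{equation}\label{E1}
\|y\|_{L^2(0,t_0)}\le C\|\varphi_0\|.
\end{equation}
If moreover $\beta\in C^1$, then $y\in H^1$ by Proposition \ref{suff}. From
(\ref{charge}), Lemma \ref{L} $iii)$ and (\ref{E1}),
\[
\|y'\|_{L^2(0,\varepsilon)}\le C\|\dot\varphi_0\|+C\sqrt\varepsilon
\big(K\|y'\|_{L^2(0,\varepsilon)}+\|\beta'\|_\infty\|\varphi_0\|\big).
\]
For small $\varepsilon$, independent of $\beta$, this bounds
$\|(\beta y)'\|_{L^2(0,\varepsilon)}$ by
$C(\|\dot\varphi_0\|+\|\beta'\|_\infty\|\varphi_0\|)$. By (\ref{dot}) and
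(\ref{K}), the same bound holds for $\|\dot\varphi_t\|$, $t\le\varepsilon$, and
by iteration for $t\le t_0$. Now $\overline{\varphi_{t_0-t}}$ is a strict
solution for $\beta(t_0-t)$. So for $\beta\in C^1$ the equation can be solved
backwards from any state in $D(H_{\beta(t_0)})$, and
\begin{equation}\label{E2}
\|H_{\beta(0)}\varphi_0\|\le
C\big(\|H_{\beta(t_0)}\varphi_{t_0}\|+\|\beta'\|_\infty\|\varphi_{t_0}\|\big).
\end{equation}

\smallskip\noindent $2)$ Given $\eta\in(0,1)$, choose a real $\beta\in C^1$
with $\beta(0)=\alpha(0)$ and $\|\alpha-\beta\|_\infty\le\eta$. Then choose
$N\ge1$ with $N^2\ge\|\beta'\|_\infty$. With a fixed $g\in C_c^\infty(-r,r)$
equal to $1$ near $0$, put
\[
g_N(x)=\sqrt N\,g(Nx)\big(1+\tfrac12\beta(t_0)|x|\big)\in D(H_{\beta(t_0)}).
\]
We have $\|g_N\|\le C$, $\|g_N'\|\le CN$ and $\|H_{\beta(t_0)}g_N\|\le CN^2$.
Let $\varphi$ be the strict solution for $\beta$ with $\varphi_{t_0}=g_N$, and
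let $\psi$ be the strict solution for $\alpha$ with $\psi_0=\varphi_0$. By
(\ref{E2}), the graph norm of $\psi_0$ in $D(H_{\alpha(0)})$ is at most $CN^2$.

Since $\alpha$ is admissible, its evolution maps $D(H_{\alpha(0)})$ linearly
into $D(H_{\alpha(t_0)})$ and preserves the $L^2$ norm. By the closed graph
theorem it is bounded for the graph norms. Thus
$\|H_{\alpha(t_0)}\psi_{t_0}\|\le CN^2$. The form inequality
$\|u'\|^2\le2(u,H_{\alpha(t_0)}u)+C\|u\|^2$ then gives
$\|\psi_{t_0}'\|\le CN$. On the other hand,
\[
\frac d{dt}(\varphi_t,\psi_t)=-i(\alpha-\beta)(t)\,\overline{\varphi_t(0)}\,\psi_t(0),
\]
so (\ref{E1}), applied to both solutions, gives
$\|\psi_{t_0}-g_N\|^2\le C\eta$. Using $|u(0)|^2\le\|u\|\|u'\|$ we conclude
that
\[
|\psi_{t_0}(0)-\sqrt N|^2\le C\sqrt\eta\,N .
\]
For $\eta$ small enough this implies $\psi_{t_0}(0)\ne0$.
\end{proof}

\section{Optimal regularity of the profile}\label{S4}

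By Theorem \ref{T1}, it remains to decide which real functions belong to $\A$.

\subsection{A maximal estimate and the case of the line}

For a profile $\alpha$ and $\tau\in\R$ put
\[
b(t,\tau)=\int_0^te^{i\tau s}\,d\alpha(s),\qquad
M(\tau)=\sup_{0\le t\le T}|b(t,\tau)|.
\]
Recall that for $1/2<\nu<1$, a profile belongs to $H^\nu(0,T)$ if and only if
its extension by constants belongs to $H^\nu_{loc}(\R)$. As $\widehat{d\alpha}$
is locally bounded, this is equivalent to
\begin{equation}\label{Hnu}
\int_\R|\widehat{d\alpha}(\tau)|^2|\tau|^{2\nu-2}\,d\tau<\infty.
\end{equation}
We use the weighted form of Carleson's theorem, due to Hunt and Young \cite{HY}
(see \cite[Section 6.3]{Gr} for Fourier integrals). For the $A_2$ weights
$|\tau|^c$, $|c|<1$, and for $f\in C_c^\infty(\R)$, it states that
\begin{equation}\label{carleson}
\int_\R\sup_{t_1<t_2}\Big|\int_{t_1}^{t_2}e^{i\tau s}f(s)\,ds\Big|^2|\tau|^c\,d\tau
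\le C_c\int_\R|\hat f(\tau)|^2|\tau|^c\,d\tau .
\end{equation}

\begin{lemma}\label{max}
If $\alpha\in H^\nu(0,T)$ with $1/2<\nu<1$, then
\[
\int_\R M(\tau)^2|\tau|^{2\nu-2}\,d\tau<\infty,\qquad
M(\tau')\le e^{2T|\tau-\tau'|}M(\tau).
\]
\end{lemma}

\begin{proof}
Let $\alpha_\varepsilon$ be the convolution of $\alpha$ with a nonnegative,
compactly supported mollifier. Apply (\ref{carleson}) to
$f=\alpha_\varepsilon'$, for which $|\hat f|\le|\widehat{d\alpha}|$. Since
$\alpha_\varepsilon\to\alpha$ uniformly,
$\int_0^te^{i\tau s}d\alpha_\varepsilon\to b(t,\tau)$ for all $t$ and $\tau$.
Fatou's lemma and (\ref{Hnu}) give the first claim. Next,
\[
\partial_\tau b(t,\tau)=i\Big(t\,b(t,\tau)-\int_0^tb(s,\tau)\,ds\Big),
\]
so $|\partial_\tau b|\le2TM(\tau)$. Gronwall's lemma gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, point 1)]
On the line, the spatial Fourier transform of $\Phi_\alpha(t)$ is
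$\xi\mapsto b(t,\xi^2)$. If $\alpha\in H^{3/4}$, then
$\int_\R M(\xi^2)^2d\xi=\int_0^\infty M(\tau)^2\tau^{-1/2}d\tau<\infty$, and
$\alpha\in\A$ by dominated convergence. Conversely, $\Phi_\alpha(T)\in L^2(\R)$
means that $\int_0^\infty|\widehat{d\alpha}|^2\tau^{-1/2}d\tau<\infty$. Since
$|\widehat{d\alpha}|$ is even, this is (\ref{Hnu}) with $\nu=3/4$.
\end{proof}

\subsection{A box of fixed length}

\begin{lemma}\label{res}
Let $I=I_\ell$. Let $\Omega=\{\omega_1<\omega_2<\cdots\}\subset(0,\infty)$
satisfy $\omega_{n+1}-\omega_n\to\infty$ and $\sum_n\omega_n^{-1}<\infty$, and
let
\[
\alpha(t)=c\sum_n\frac{\sin\omega_nt}{\omega_n},\qquad c\in\R\setminus\{0\}.
\]
Assume that $\operatorname{dist}(\lambda_k,\Omega)\to0$ along a sequence of odd
$k\to\infty$. Then every strict solution, on any interval $J$, is odd in $x$.
In particular $\alpha$ is not admissible.
\end{lemma}

\begin{proof}
Suppose that $\alpha\in\A(J')$ for some interval $J'$. Take a smooth $\chi$ of
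integral $1$, supported in the interior of $J'$. The numbers
\[
\int\chi(t)e^{i\lambda_kt}\,d\alpha(t)
=\frac c2\sum_n\big(\hat\chi(\lambda_k+\omega_n)+\hat\chi(\lambda_k-\omega_n)\big),
\qquad k\in D,
\]
are $\sqrt\ell$ times the coefficients of $-\int\chi'\Phi_\alpha\,dt\in L^2(I)$
along the $e_k$. So they tend to zero. However, $\hat\chi$ decays rapidly and
the gaps of $\Omega$ tend to infinity, so they tend to $c/2$ along the given
sequence. Thus $\alpha$ belongs to no $\A(J')$.

By Proposition \ref{nec}, every strict solution on $J$ has $y\equiv0$. It then
evolves freely, and its even part $\sum_{k\in D}c_ke^{-i\lambda_kt}e_k$
satisfies $\sum_{k\in D}c_ke^{-i\lambda_kt}=0$ on $J$. For distinct frequencies
whose gaps tend to infinity, the Ingham--Haraux inequality \cite{Ha} gives
$\sum|c_k|^2\le C_J\int_J|\sum c_ke^{-i\lambda_kt}|^2dt$ on every interval $J$.
Hence the even part vanishes.
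\end{proof}

In the rest of this subsection $\ell=\pi$, so $\lambda_k=k^2/4$.

\medskip
\begin{proof}[Proof of Theorem \ref{T2}, point 2)]
Choose odd integers $k_n\ge3$ with $k_{n+1}\ge2k_n$, so large that
$\omega_n=\lambda_{k_n}$ satisfies $\theta(1/\omega_n)\ge n$. Lemma \ref{res}
applies, and we take $c=1/4$. The series defining $\alpha$ is $8\pi$-periodic
and $\sum\omega_n^{2\nu-2}<\infty$ for $\nu<1$, so $\alpha\in H^\nu(0,T)$. For
$h>0$, at most $\theta(h)$ of the $\omega_n$ are $\le1/h$. Therefore
\[
4|\alpha(t+h)-\alpha(t)|\le h\theta(h)+2\sum_{\omega_n>1/h}\omega_n^{-1}
\le h\theta(h)+3h\le4h\theta(h).
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, point 3)]
Suppose that all profiles in $W^{1,p}$ are admissible. By (\ref{box}), applied
to the primitives of $\operatorname{Re}f$ and $\operatorname{Im}f$, the map
$f\mapsto(\int_0^Tfe^{i\lambda_kt}dt)_{k\in D}$ sends $L^p(0,T)$ into
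$\ell_2(D)$. It is bounded by the closed graph theorem. By duality, for all
finite sums,
\begin{equation}\label{odd}
\Big\|\sum_{k\in D}c_ke^{i\lambda_kt}\Big\|_{L^{p'}(0,T)}\le C\|c\|_{\ell_2}.
\end{equation}
Conversely, (\ref{odd}) gives
$\|\Phi_\alpha(t)-\Phi_\alpha(s)\|\le C\|\alpha'\|_{L^p(s,t)}$, and hence
$W^{1,p}\subset\A$. A time translation only changes the phases of the $c_k$, so
the validity of (\ref{odd}) does not depend on $T$. For $T=8\pi$ it says that
the odd squares form a $\Lambda(p')$ set.

It remains to pass from odd squares to all squares. Write a polynomial
$F=\sum_{n\ge1}c_ne^{in^2t}$ as
\[
F=\sum_{j\ge0}F_j,\qquad F_j=\sum_{k\in D}c_{2^jk}\,e^{i4^jk^2t}.
\]
Let $\mathbb E_j$ be the conditional expectation on the $\sigma$-algebra of
$2\pi4^{-j}$-periodic sets. It keeps the frequencies divisible by $4^j$. Thus
the $F_j=\mathbb E_jF-\mathbb E_{j+1}F$ are martingale differences, in reverse
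order. Burkholder's square function inequality \cite{Bu} and Minkowski's
inequality give
\[
\|F\|_{L^{p'}}\lesssim\Big\|\Big(\sum_j|F_j|^2\Big)^{1/2}\Big\|_{L^{p'}}
\le\Big(\sum_j\|F_j\|_{L^{p'}}^2\Big)^{1/2}.
\]
If the odd squares form a $\Lambda(p')$ set, the substitution $t\mapsto4^jt$
gives $\|F_j\|_{L^{p'}}\lesssim\|F_j\|_{L^2}$ uniformly in $j$. Hence
$\|F\|_{L^{p'}}\lesssim\|F\|_{L^2}$, which proves the equivalence. The last
assertion holds because the squares are not a $\Lambda(4)$ set \cite{Ru}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, point 4)]
For integers $n\ge1$ and $k\in D$ we have $|\lambda_k-n^2|\ge n|k-2n|/2$.
Therefore
\[
\Big|\int_0^te^{i\lambda_ks}\,d\cos(n^2s)\Big|
\le\frac{2n^2}{|\lambda_k-n^2|}\le\frac{4n}{|k-2n|}.
\]
So $\cos(n^2t)$ has norm $O(n)$ in $\A$. Taking $n=2^j$, we see that the given
series converges absolutely in $\A$. Call its sum $\alpha$. For
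$\chi\in C_c^\infty(0,T)$ of integral $1$,
\[
\widehat{\chi\alpha}(4^j)=\tfrac12j^{-2}2^{-j}+O(4^{-j}).
\]
The Fourier transform of a compactly supported $H^\nu$ function is
$O(|\tau|^{-\nu})$. Hence $\alpha\notin H^\nu(0,T)$ for $\nu>1/2$.
\end{proof}

\subsection{The exceptional lengths}

The upper bound comes from integrating a maximal function against a Frostman
measure, as in the study of divergence sets in \cite{BBCR}.

\medskip
\begin{proof}[Proof of Theorem \ref{T3}, point 1)]
We use the parameter $x=(\pi/2\ell)^2$, which is a locally bi-Lipschitz
function of $\ell$. Then $\lambda_k=k^2x$. Put $S(x)=\sum_{k\in D}M(k^2x)^2$.
If $S(x)<\infty$, then $\alpha$ is admissible, by (\ref{box}) and dominated
convergence. It is therefore enough to show that, for $0<x_1<x_2$, the Borel
set $B=\{x\in[x_1,x_2]:S(x)=\infty\}$ has zero $\gamma$-dimensional measure.

Otherwise, Frostman's lemma \cite[Theorem 8.8]{Mat} gives a nonzero finite
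measure $\mu$, carried by $B$, with $\mu([x-h,x+h])\le h^\gamma$ for all $x$
and $h>0$. For $\tau>0$,
\[
\sum_k\mu\{x:\ \tau-1\le k^2x\le\tau\}
\le\sum_{(\tau-1)/x_2\le k^2\le\tau/x_1}k^{-2\gamma}
\lesssim\tau^{1/2-\gamma}=\tau^{2\nu-2}.
\]
By Lemma \ref{max}, $M(k^2x)^2\lesssim\int_{k^2x}^{k^2x+1}M(\tau)^2d\tau$, and
so
\[
\int S\,d\mu\lesssim\int_0^\infty M(\tau)^2\tau^{2\nu-2}\,d\tau<\infty.
\]
This contradicts $S=\infty$ on $B$.
\end{proof}

The example is a subseries of Riemann's function $\sum n^{-2}\sin(n^2t)$. Its
exceptional lengths come from rational approximation with restricted
denominators, in the spirit of Borosh and Fraenkel \cite{BF}. We need two known
results.

\smallskip\noindent\emph{Duffin--Schaeffer} \cite{DS}. Let $\Psi(n)\ge0$ tend
to zero, with $\sum\Psi(n)=\infty$. Suppose that $\phi(n)/n$ is bounded below
by a positive constant on the support of $\Psi$, where $\phi$ is Euler's
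function. Then for almost every real $\vartheta$ there are infinitely many
reduced fractions $k/n$ with $|\vartheta-k/n|<\Psi(n)/n$.

\smallskip\noindent\emph{Mass transference} \cite{BV}. Let $0<s<1$,
$x_j\in\R$, and $0<r_j\to0$. Suppose that almost every real number lies in
infinitely many intervals $(x_j-r_j^s,x_j+r_j^s)$. Then the points lying in
infinitely many intervals $(x_j-r_j,x_j+r_j)$ have infinite $s$-dimensional
Hausdorff measure in every interval.

\medskip
\begin{proof}[Proof of Theorem \ref{T3}, point 2)]
Put $\eta=4-4\nu\in(0,1]$, so that $\gamma=(1+\eta)/2$. By the prime number
theorem, for every large $j$ we can select $\lfloor2^{j\eta}/j^2\rfloor$ odd
primes in $[2^j,2^{j+1})$. Let $\Xi$ be the set of their doubles. Then
\[
\sum_{n\in\Xi}n^{-\eta}<\infty,\qquad
\sum_{n\in\Xi}n^{-\eta+\varepsilon}=\infty\quad(\varepsilon>0),\qquad
\frac{\phi(n)}n\ge\frac13\quad(n\in\Xi).
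\]
By the first property, the profile
\[
\alpha(t)=\sum_{n\in\Xi}\frac{\sin(n^2t)}{n^2}
\]
belongs to $H^\nu(0,T)$.

Fix $0<\varepsilon<\eta$. Apply the Duffin--Schaeffer theorem with
$\Psi(n)=n^{-\eta+\varepsilon}$ on $\Xi$ and $\Psi=0$ elsewhere. Then apply
mass transference to the reduced fractions $k/n$ with $n\in\Xi$ and
$|k|\le n^2$, with radii $n^{-2-\varepsilon}$ and exponent
\[
s=\frac{1+\eta-\varepsilon}{2+\varepsilon}.
\]
We obtain a set of $\vartheta>0$, of dimension at least $s$, such that
$|\vartheta-k/n|<n^{-2-\varepsilon}$ for infinitely many of these fractions.
The numerators are odd, because the denominators are even. For
$\ell=\pi\vartheta/2$ we have $\lambda_k=k^2/\vartheta^2$, and along these
fractions
\[
|\lambda_k-n^2|=\frac{n^2}{\vartheta^2}\Big|\frac kn-\vartheta\Big|
\Big|\frac kn+\vartheta\Big|=O(n^{-\varepsilon}).
\]
Lemma \ref{res}, with $\Omega=\{n^2:n\in\Xi\}$, shows that
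$\ell\in E(\alpha)$. Letting $\varepsilon\to0$ gives
$\dim E(\alpha)\ge\gamma$. The reverse inequality follows from point $1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}, point 3)]
Let $I$ be arbitrary and $q\in\A$. By (\ref{W}), the map $t\mapsto W_q(t)$ is
bounded in $H^2(0,r)$ and in $H^2(-r,0)$, and it is Lipschitz in $L^2$. The
jump of $\partial_xW_q(t)$ at the origin is $q(t)-q(0)$. The second inequality
in (\ref{interp}), used on both sides of the origin, shows that $q$ is H\"older
continuous of exponent $1/4$.

The profile $\alpha(t)=t^{1/4}\log t$, with $\alpha(0)=0$, does not have this
property, so it is admissible for no $I$. It belongs to
$W^{1,p}(0,T)\subset H^{3/2-1/p}(0,T)$ for every $1<p<4/3$, and hence to
$H^s(0,T)$ for every $s<3/4$.
\end{proof}

\end{document}
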